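\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Pk}{\mathbb{P}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\bf Period-Specific Treatment Effects in Panel Data with Feedback: Exact Worst-Case Bounds and Debiased Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric panel models with an additive individual effect, predetermined regressors, and a structural function that may change freely across periods. In the static model with a bound on the error variance, we find the exact worst-case length of the identified set for the period-$t$ average derivative, for every distribution of the regressors. In the dynamic model we obtain an upper bound, which is exact for Gaussian regressors that exclude lagged outcomes. If consecutive regressors have maximal correlation at most $\rho<1$, the length is at most of order $\rho^{T-t}$ in the static model and $\rho^{T-t}/\sqrt T$ in the dynamic model. Both orders are attained, and no instrument relevance condition is needed. We build a debiased estimator from regressions on current regressors. In the static model with Markov regressors, its target has exactly the minimax bias. Under moment and first-stage rate conditions it is asymptotically normal, with $T$ fixed or growing. Finally, for Gaussian regressors, the nonparametric problem based on periods $t$ to $T$ is well-posed exactly when a linear rank condition holds, and it has the same stability constant as the linear problem.
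\end{abstract}

\section{Introduction}
\label{sec1}
The effect of a continuous treatment often changes with age or calendar time, and the treatment often responds to earlier outcomes. Each feature has its own literature. Work on two-way fixed effects shows that time-varying effects can receive negative weights in conventional estimands (de Chaisemartin and D'Haultf{\oe}uille, 2020), but it typically rules out feedback. Work on dynamic panels accommodates feedback by using lagged regressors as instruments (Anderson and Hsiao, 1982; Arellano and Bond, 1991), but it typically keeps the structural function fixed over time.

Wu, Sun and Xiao (2026) bring double/debiased machine learning (DML; Chernozhukov et al., 2018) to a nonparametric version of the second setting. They estimate average derivatives period by period, and report that the effect of family socioeconomic status on childhood BMI changes sign as children grow. Their theory fixes the number of periods $T$ and assumes that a Riesz representer exists. They leave open the cases of long panels and of no credible instruments.

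Period-by-period estimates are of most interest when the structural function itself changes, and this case raises a new difficulty. Let the treatment be a stationary Gaussian autoregression with coefficient $\rho\in(0,1)$, and let its effect in period $s$ be linear with slope $\beta_s$. The differenced moment equation for periods $t-1$ and $t$ is then solved exactly by a time-invariant function with slope
\[
\frac{\beta_{t-1}-\rho\beta_t}{1-\rho}.
\]
For $\rho=0.9$ this is $10\beta_{t-1}-9\beta_t$. The quantity reported for period $t$ is decreasing in the effect in period $t$, and the equation shows no sign of misspecification.

Several strands of work bear on this problem. Holtz-Eakin, Newey and Rosen (1988) allow time-varying coefficients in linear models under rank conditions on lagged instruments. Su and Lu (2013) show that a time-invariant nonparametric model leads to an integral equation of the second kind. Marx, Tamer and Tang (2026) characterize when a first-differenced instrumental variable estimand is a convex average of heterogeneous effects. With individual-specific coefficients, Chamberlain (2022) shows that point identification fails and Lee (2026) derives bounds. Bonhomme, Dano and Graham (2025) characterize the moment conditions available under feedback when the outcome density is parametric, and Bonhomme (2026) surveys the area. To our knowledge, none of this work determines how well the effect in a given period can be learned when the structural function is nonparametric and unrestricted over time. We address that question and make four contributions.

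First, we compute the worst-case length of the identified set under a bound on the error variance. In the static model the formula is exact for every distribution of the regressors. In the dynamic model it is an upper bound, exact when the regressors are Gaussian and exclude lagged outcomes. If consecutive regressors have maximal correlation at most $\rho<1$, the length for period $t$ is at most of order $\rho^{T-t}$ in the static model and $\rho^{T-t}/\sqrt T$ in the dynamic model, with constants that we show to be sharp. In the worst case, therefore, later periods help geometrically. Earlier periods help only at a square-root rate in the dynamic model, and hardly at all in the static model.

Second, for Gaussian regressors we settle when the differenced moment equations identify the period-$t$ function and when they are well-posed. Linear rank conditions decide both questions, and the nonparametric stability constant equals the linear one in any dimension. For a scalar Gaussian treatment whose last value is predicted by more than its first lag, ill-posedness is confined to the final period.

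Third, we give an estimand that approaches the identification limit. It adds to the Arellano--Bond equations one equation that links the last period back to earlier ones. That equation is generally false, and its error can be computed exactly. In the static model with Markov regressors, no other estimand has smaller worst-case bias. When $\rho<1$, the Riesz representer of this estimand always exists, and both nuisance functions are computed by regressions on current regressors.

Fourth, under moment and first-stage rate conditions, we prove that the debiased estimator is asymptotically normal with $T$ fixed or growing. In the static model, conventional intervals are valid when $T-t-\log N/\{2\log(1/\rho)\}\to\infty$. If this difference tends to $-\infty$, no estimator is uniformly $\sqrt N$-consistent.

Some of our tools are borrowed. The backward regressions are a form of fitted value iteration, and our use of nonexpansive projections follows Tsitsiklis and Van Roy (1997) and van der Laan and Kallus (2025). The forward regressions follow Chernozhukov et al.\ (2021, 2022). Matching a linear estimand to a two-point lower bound follows Donoho (1994) and Armstrong and Koles\'ar (2018). Unlike Wu, Sun and Xiao, we do not allow contemporaneously endogenous covariates.

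Section \ref{sec2} sets up the models and Section \ref{sec3} studies identification. Section \ref{sec4} constructs the estimator, Section \ref{sec5} gives its asymptotic theory, and Section \ref{sec6} concludes. All proofs are in Appendix \ref{app}.

\section{Framework Setup}
\label{sec2}
We observe $N$ i.i.d.\ individuals over $T\ge2$ periods and omit the individual index. The outcome is
\begin{equation}
\label{model}
Y_s=\gamma_s(V_s)+\mu+\varepsilon_s,\qquad s=1,\ldots,T,
\end{equation}
where all three terms are square integrable. The vector $V_s$ contains the treatment $D_s$ and may contain covariates and lags. The functions $\gamma_s$ are unrelated across periods, and their intercepts are the time fixed effects.

Let $Z_s$ be the finite vector of predetermined variables available in period $s$. It contains $V_s$, $Z_{s-1}$ and any external instruments. The \emph{static model} assumes
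\begin{equation}
\label{static}
\E(\varepsilon_s\mid Z_s,\mu)=0,
\end{equation}
with no outcome among the components of $Z_s$. The \emph{dynamic model} assumes
\begin{equation}
\label{dynamic}
\E(\varepsilon_s\mid Z_s,Y_1,\ldots,Y_{s-1},\mu)=0,
\end{equation}
and allows lagged outcomes in $V_s$. Errors may be serially correlated under \eqref{static}, but not under \eqref{dynamic}. In both models, future regressors may depend arbitrarily on $\mu$ and on past errors. These are the two models of Wu, Sun and Xiao (2026) when the period is one of the covariates and every covariate is predetermined. Writing $u_s=Y_s-\gamma_s(V_s)$, both imply
\begin{equation}
\label{ab}
\E(u_s-u_{s+1}\mid Z_s)=0,\qquad s<T.
\end{equation}

Intercepts play no role, so we write $\ip{X}{X'}$ for the covariance and $\|X\|$ for the standard deviation. Let $\cH_s$ be the Hilbert space of square-integrable, mean-zero functions of $V_s$, and let $\Pi_sX=\E(X\mid V_s)-\E X$ be the projection on it. For a period $t$ and a function $g\in\cH_t$, the estimand is
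\[
\theta=\ip{g}{\gamma_t(V_t)}.
\]
The leading case is the average derivative $\E[\partial\gamma_t(V_t)/\partial D_t]$. Under the usual conditions for integration by parts, it corresponds to $g=-\partial\log f_t(V_t)/\partial D_t$, where $f_t$ is the density of $V_t$. Derivatives with respect to lagged treatments are obtained in the same way.

A \emph{structure} consists of $\gamma_1,\ldots,\gamma_T$ and a joint law of $(Z_T,\mu,\varepsilon_1,\ldots,\varepsilon_T)$ satisfying the model. Two structures are \emph{equivalent} if they give the same law to $(Z_T,Y_1,\ldots,Y_T)$. The \emph{design} is the law of $Z_T$. It is \emph{Markov} if $V_{s+1}$ is independent of $Z_s$ given $V_s$ for all $s<T$.

Our running example is the \emph{autoregressive design}. There $V_s=D_s$ and $Z_s=(D_1,\ldots,D_s)$, and $D_s$ is a centered stationary Gaussian first-order autoregression with unit variance and coefficient $\rho\in(0,1)$. The estimand is the average derivative, so $g=D_t$.

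\section{Identification}
\label{sec3}
\subsection{Exact worst-case bounds}
Fix a design and $\sigma>0$. Let $\ell_S$ be the supremum of $|\theta-\theta'|$ over pairs of equivalent static structures that have this design and satisfy $\max_s\|\varepsilon_s\|\le\sigma$. Define $\ell_D$ in the same way for the dynamic model. These are the worst-case lengths of the identified set. At any sample size, every estimator has worst-case mean absolute error at least half the corresponding length.

Call $M=(M_1,\ldots,M_T)$ a \emph{state martingale} if $M_s\in\cH_s$ and $\E(M_{s+1}\mid Z_s)=M_s$ for $s<T$. Let $\cM$ be the space of state martingales. Its elements are exactly the centered changes in the structural functions that leave \eqref{ab} intact. Let $\Sigma(M)$ be the $T\times T$ matrix with entries $\ip{M_T-M_s}{M_T-M_r}$, and define
\begin{align*}
\omega_S&=\sup\{\ip{g}{M_t}: M\in\cM,\ \|M_T-M_1\|\le1\},\\
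\omega_D&=\sup\{\ip{g}{M_t}: M\in\cM,\ \lambda_{\max}(\Sigma(M))\le1\}.
\end{align*}
Both depend only on the design and on $g$, and both may be infinite.

\begin{theorem}
\label{th1}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In the static model, $\ell_S=2\sigma\omega_S$ for every design and every $g\in\cH_t$.
\item In the dynamic model, $\ell_D\le2\sigma\omega_D$ for every design and every $g\in\cH_t$. Equality holds if $Z_T$ is Gaussian and contains no outcome, and $g$ is linear, as it is for the average derivative.
\end{enumerate}
\end{theorem}

The lower bounds require more than a second solution of \eqref{ab}. The models condition on $\mu$ and so imply further restrictions, such as those of Ahn and Schmidt (1995) in the dynamic case. The proof constructs two complete structures, each with its own individual effect.

Prior knowledge of $\sigma$ is not needed for the upper bounds. Since $\varepsilon_s$ is uncorrelated with $\mu-\E(\mu\mid V_s)$, the identified quantity $\max_s\E[\Var(Y_s\mid V_s)]$ is always a valid value of $\sigma^2$.

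The next assumption makes the bounds explicit.

\begin{assumption}
\label{a1}
There is $\rho\in(0,1)$ such that $\|\Pi_sh\|\le\rho\|h\|$ for all $h\in\cH_{s+1}$ and all $s<T$.
\end{assumption}
\noindent This says that $V_s$ and $V_{s+1}$ have maximal correlation at most $\rho$. For Gaussian regressors, the maximal correlation is the largest canonical correlation. In general the assumption holds if the joint density is at least $1-\rho$ times the product of the marginal densities. It involves only consecutive periods and requires neither stationarity nor mixing, so the treatment may contain a permanent individual component. If $V_s$ contains several lags, the assumption should be applied to periods spaced so that the lag windows do not overlap. It excludes time-invariant components of $V_s$, although discrete ones can be handled by stratification.

Let $\Lambda_T$ be the largest eigenvalue of the $T\times T$ matrix with entries $1-\rho^{2(T-\max(s,r))}$.

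\begin{corollary}
\label{cor1}
Let Assumption \ref{a1} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $T-1-2\rho^2/(1-\rho^2)\le\Lambda_T\le T-1$, and
\begin{equation}
\label{bounds}
\ell_S\le\frac{2\sigma\|g\|\rho^{T-t}}{\sqrt{1-\rho^{2(T-1)}}},\qquad
\ell_D\le\frac{2\sigma\|g\|\rho^{T-t}}{\sqrt{\Lambda_T}}.
\end{equation}
Both bounds in \eqref{bounds} are equalities in the autoregressive design.
\item In every Markov design, $\ell_S=2\sigma\ip{\Pi_Tg}{(I-\Pi_T\Pi_1)^{-1}\Pi_Tg}^{1/2}$, where the inverse is taken on $\cH_T$.
\end{enumerate}
\end{corollary}

The geometric rate holds even if the correlation between $D_t$ and $D_T$ does not decay. The reason is that a state martingale is a function of the current state at every date, so it contracts by a factor $\rho$ at each step back in time.

In the autoregressive design, the single martingale $M_s=\rho^{T-s}D_s$ is least favorable for all periods at once, and it moves all period effects in the same direction. Hence no convex average of period effects is point identified throughout either model. For equal weights, the worst-case length has order $1/T$ in the static model and $T^{-3/2}$ in the dynamic model.

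In the static model, the failure of point identification is not limited to specially chosen outcome distributions.

\begin{proposition}
\label{pr1}
Consider a static structure in which $V_{s+1}$ is independent of $(Z_s,\mu)$ given $V_s$ for all $s<T$. Suppose that $\varepsilon_s=\varepsilon_s^0+n_s$, where $\E(|\varepsilon_s^0|\mid Z_s,\mu)$ is bounded. Suppose that $n_1,\ldots,n_T$ are symmetric, nondegenerate, mutually independent, and independent of $(Z_T,\mu,\varepsilon^0_1,\ldots,\varepsilon^0_T)$. If $\Pi_Tg\ne0$, there is an equivalent static structure with a different value of $\theta$.
\end{proposition}

\subsection{Well-posedness in Gaussian designs}
When the design is not Markov, deeper lags can act as instruments. One might expect the resulting problem to be ill-posed, as in nonparametric instrumental variable regression (Newey and Powell, 2003). For Gaussian designs we can say exactly when it is.

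For $r\le t$, let $\mathsf R(r)$ be the following condition: if $h_s\in\cH_s$ are \emph{linear} and satisfy $\E(h_{s+1}\mid Z_s)=h_s$ for $r\le s<T$, then $h_t=0$. This is the rank condition for the period-$t$ slopes in a linear model with period-specific slopes, estimated from the differenced equations for periods $r$ to $T$. Consider also the stability inequality
\begin{equation}
\label{stable}
\|h_t\|^2\le C^2\sum_{s=t}^{T-1}\|h_s-\E(h_{s+1}\mid Z_s)\|^2.
\end{equation}

\begin{theorem}
\label{th2}
Let $Z_T$ be Gaussian.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The equations \eqref{ab} determine $\gamma_t$ up to a constant if and only if $\mathsf R(1)$ holds.
\item The smallest $C$ for which \eqref{stable} holds for all $h_s\in\cH_s$ equals the smallest $C$ for which it holds for linear $h_s$. It is finite if and only if $\mathsf R(t)$ holds. In that case, for every $g\in\cH_t$ there are functions $a_s(Z_s)$, depending only on $g$ and the design, such that
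\[
\theta=\sum_{s=t}^{T-1}\ip{a_s}{Y_s-Y_{s+1}},\qquad\sum_{s=t}^{T-1}\|a_s\|^2\le C^2\|g\|^2.
\]
\item Suppose that $\mathsf R(t)$ fails, $t\ge2$, and $\Var(V_t\mid Z_{t-1})$ is nonsingular. Then there is $\varsigma<1$ with the following property. For every $n\ge1$ there are polynomials $h_s\in\cH_s$ of degree at most $n$ with $\|h_t\|=1$ and $\sum_{s=1}^{T-1}\|h_s-\E(h_{s+1}\mid Z_s)\|^2\le\varsigma^{2n}$.
\end{enumerate}
\end{theorem}

Part (a) is a panel counterpart of the completeness of Gaussian families. Part (b) has no counterpart in the usual cross-sectional problem. It shows that nonparametric recovery of $\gamma_t$ is as stable as linear recovery, and that every continuous linear functional of $\gamma_t$ has a Riesz representer. The theorem also covers Gaussian copulas, with linearity understood after transforming each coordinate to normality.

For example, let $V_s=D_s$ and let $Z_T=(D_1,\ldots,D_T)$ be nonsingular Gaussian. Suppose that $\E(D_T\mid Z_{T-1})$ is not a function of $D_{T-1}$ alone. This holds when $T\ge3$ and $D_s$ is a nondegenerate individual component plus white noise. The last equation then forces a linear $h_T$ to vanish, and with it all earlier $h_s$. Thus every $\gamma_t$ with $t<T$ is well-posed, while $\gamma_T$ is identified but severely ill-posed. One later period separates the two cases.

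A simple sufficient condition is available for non-Gaussian designs. Suppose that $t<T$, that $V_{t+1}$ is independent of $Z_t$ given an index $S_t$ of $Z_t$, and that $S_t$ and $V_t$ have maximal correlation $\varrho<1$. Then $\E(h_{t+1}\mid Z_t)$ is a function of $S_t$, so \eqref{stable} holds with $C=(1-\varrho^2)^{-1/2}$. This is a control function argument of the kind used by Das, Newey and Vella (2003).

\section{Estimation}
\label{sec4}
\subsection{Overview}
We now seek a procedure that uses only Assumption \ref{a1} and no rank condition. By \eqref{ab}, $\gamma_s$ is the regression of $Y_s-Y_{s+1}+\gamma_{s+1}$ on $V_s$. This backward recursion lacks a starting value. We supply one by comparing the last period with earlier periods.

Choose weights $w_1,\ldots,w_{T-1}\ge0$ that sum to one, and set $w_T=0$. For a sequence $h=(h_1,\ldots,h_T)$, define
\[
\nabla_sh=h_s-h_{s+1}\quad(s<T),\qquad\nabla_Th=h_T-\sum_{s<T}w_sh_s.
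\]
Let $\bar\gamma_s\in\cH_s$ and $\alpha_s\in\cH_s$ solve, with $\alpha_0=0$,
\begin{align}
&\Pi_s\nabla_s(Y-\bar\gamma)=0,&&s=1,\ldots,T,\label{gam}\\
&\alpha_s=\Pi_s(\alpha_{s-1}+w_s\alpha_T)+1\{s=t\}\,g,&&s=1,\ldots,T.\label{alp}
\end{align}
Our estimand is $\bar\theta=\ip{g}{\bar\gamma_t}$. The true functions satisfy the first $T-1$ equations in \eqref{gam}. They generally violate the last one, because $V_T$ responds to past errors. Put $\kappa=\sum_sw_s\rho^{T-s}$, and note that $\kappa\le\rho$.

\begin{theorem}
\label{th3}
Let Assumption \ref{a1} hold and let $\max_s\|\varepsilon_s\|\le\sigma$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The systems \eqref{gam} and \eqref{alp} have unique solutions. For all $h_s\in\cH_s$,
\begin{equation}
\label{riesz}
\ip{g}{h_t}=\sum_{s=1}^T\ip{\alpha_s}{\nabla_sh}.
\end{equation}
In both models,
\[
\bar\theta-\theta=-\Big\langle\alpha_T,\sum_{s<T}w_s\varepsilon_s\Big\rangle,\qquad
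\|\alpha_T\|\le\frac{\|g\|\rho^{T-t}}{1-\kappa},\qquad
\sum_s\|\alpha_s\|\le\frac{\|g\|+\|\alpha_T\|}{1-\rho}.
\]
\item In the static model with $w_1=1$, we have $|\bar\theta-\theta|\le\sigma\|\alpha_T-\Pi_1\alpha_T\|$. In every Markov design this bound equals $\ell_S/2$. Hence no functional of the observed distribution has smaller worst-case error than $\bar\theta$.
\item In the dynamic model with $w_s=1/(T-1)$ for $s<T$, we have $|\bar\theta-\theta|\le\sigma\|\alpha_T\|/\sqrt{T-1}$.
\end{enumerate}
\end{theorem}

In both (b) and (c), the bias is at most $(1-\kappa)^{-1}$ times half the corresponding bound in \eqref{bounds}. For these weights $\kappa\to0$ as $T\to\infty$. Over all designs satisfying Assumption \ref{a1}, the estimand is therefore asymptotically minimax in both models, including the constant.

\subsection{Estimation Algorithm}
Let $m(V_t,h)$ be linear in $h$ and zero on constants, with $\E[m(V_t,h)]=\ip{g}{h}$ for $h=\bar\gamma_t$ and for the functions that the learners can return. For the average derivative, $m(V_t,h)=\partial h(V_t)/\partial D_t$. Identity \eqref{riesz} makes the moment function $m(V_t,\bar\gamma_t)+\sum_s\alpha_s\nabla_s(Y-\bar\gamma)$ Neyman orthogonal.

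\begin{algorithm}[Debiased estimator of the period-$t$ effect]
\label{alg}\
\begin{enumerate}[leftmargin=*]
\item Partition the individuals into a fixed number $K\ge2$ of folds of equal size. Write $\Pk$ for the average over fold $k$.
\item For each $k$, use the individuals outside fold $k$ as follows, starting from zero functions.
\begin{enumerate}
\item Repeat $J$ times. Update $\hat\gamma_T$ by regressing $Y_T-\sum_{s<T}w_s(Y_s-\hat\gamma_s)$ on $V_T$. Then, for $s=T-1,\ldots,1$, update $\hat\gamma_s$ by regressing $Y_s-Y_{s+1}+\hat\gamma_{s+1}$ on $V_s$.
\item Repeat $J$ times. For $s=1,\ldots,T$, update $\hat\alpha_s$ by minimizing over functions $a(V_s)$ a sample version of
\[
\|a\|^2-2\ip{a}{\hat\alpha_{s-1}+w_s\hat\alpha_T}-2\cdot1\{s=t\}\,\E[m(V_t,a)].
\]
\end{enumerate}
\item On fold $k$, set $\hat R_s=\nabla_s(Y-\hat\gamma)$ and
\[
\hat\phi=m(V_t,\hat\gamma_t)+\sum_{s=1}^T(\hat\alpha_s-\Pk\hat\alpha_s)(\hat R_s-\Pk\hat R_s).
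\]
Return $\hat\theta=K^{-1}\sum_k\Pk\hat\phi$ and $\hat\Psi=K^{-1}\sum_k\Pk(\hat\phi-\hat\theta)^2$.
\end{enumerate}
\end{algorithm}

Every update is an ordinary regression, except the update of $\hat\alpha_t$, which is a Riesz regression. No step regresses on the full history or inverts a compact operator. The centering in step 3 removes the time effects.

\section{Asymptotic Theory}
\label{sec5}
We let $N\to\infty$ and allow $T$, $t$, the weights and the distribution of the data to depend on $N$. The constant $\rho$ is fixed. Norms of estimated functions are computed with the training data held fixed.

We first show that errors do not accumulate in step 2. The \emph{target} of an update is the unrestricted population minimizer of its criterion, given the current fits for the other periods.

\begin{proposition}
\label{pr2}
Let Assumption \ref{a1} hold, and let $\mathcal G_s,\mathcal A_s\subset\cH_s$ be closed and convex. Suppose that $\bar\gamma_s$ is within $r_N$ of $\mathcal G_s$, and that each update of $\hat\gamma_s$ is within $r_N$ of the projection of its target on $\mathcal G_s$. Suppose the same for $\alpha_s$, $\hat\alpha_s$ and $\mathcal A_s$, with $r_{N,s}$ in place of $r_N$. Then
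\begin{align*}
\max_s\|\hat\gamma_s-\bar\gamma_s\|&\le\frac{4r_N}{1-\rho}+\kappa^{J-1}\max_s\|\bar\gamma_s\|,\\
\sum_s\|\hat\alpha_s-\alpha_s\|&\le\frac{4\sum_sr_{N,s}}{(1-\rho)^2}+\frac{\kappa^{J-1}\|\alpha_T\|}{1-\rho}.
\end{align*}
\end{proposition}

The constants do not depend on $T$, and a number of passes of order $\log N$ suffices. The classes need to approximate only $\bar\gamma_s$ and $\alpha_s$, not the intermediate targets.

Write $\|X\|_p=(\E|X-\E X|^p)^{1/p}$. Let $R_s$ be $\nabla_s(Y-\bar\gamma)$ minus its mean, and define
\[
\psi=m(V_t,\bar\gamma_t)-\bar\theta+\sum_s\alpha_sR_s,\qquad\Psi=\E\psi^2.
\]

\begin{assumption}
\label{a2}
The quantities $1/\Psi$, $\|m(V_t,\bar\gamma_t)\|_3$, $\sum_s\|\alpha_s\|_6$ and $\max_s\|R_s\|_6$ are bounded uniformly in $N$.
\end{assumption}
\noindent The bound on $\sum_s\|\alpha_s\|_6$ strengthens the $L^2$ bound in Theorem \ref{th3}(a). No moment of $\mu$ enters, because $\nabla_s$ removes it.

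\begin{assumption}
\label{a3}
For each fold,
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sum_s\|\hat\alpha_s-\alpha_s\|_4+\max_s\|\hat\gamma_s-\bar\gamma_s\|_4+\|m(V_t,\hat\gamma_t-\bar\gamma_t)\|\pto0$;
\item $\sqrt N\big(\sum_s\|\hat\alpha_s-\alpha_s\|\big)\max_s\|\hat\gamma_s-\bar\gamma_s\|\pto0$.
\end{enumerate}
\end{assumption}
\noindent These are the usual DML conditions, aggregated over periods. In the setting of Proposition \ref{pr2}, part (ii) holds for large enough $J$ if $r_N\sum_sr_{N,s}=o(N^{-1/2})$. Thus it concerns only the accuracy of individual regressions.

\begin{theorem}
\label{th4}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under Assumptions \ref{a1}--\ref{a3}, $\hat\Psi-\Psi\pto0$ and
\[
\sqrt{N/\hat\Psi}\,(\hat\theta-\bar\theta)\dto N(0,1).
\]
If $B$ is a bound on $|\bar\theta-\theta|$, such as one from Theorem \ref{th3}, the interval $\hat\theta\pm(B+z_{1-\beta/2}\sqrt{\hat\Psi/N})$ covers $\theta$ with asymptotic probability at least $1-\beta$.
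\item Let $d_N=\sqrt N\rho^{T-t}$ in the static model. Let $d_N=\sqrt{N/T}\rho^{T-t}$ in the dynamic model, and use equal weights there. If Assumptions \ref{a1}--\ref{a3} hold, $\|g\|$ and $\max_s\|\varepsilon_s\|$ are bounded, and $d_N\to0$, then $\sqrt{N/\hat\Psi}\,(\hat\theta-\theta)\dto N(0,1)$.
\item In the autoregressive design, each model contains two equivalent structures that satisfy Assumption \ref{a2} and $\max_s\|\varepsilon_s\|\le\sigma$, and whose values of $\theta$ differ by $\sigma d_N/\sqrt N$. Hence, if $d_N\to\infty$, no estimator is uniformly $\sqrt N$-consistent.
\end{enumerate}
\end{theorem}

Parts (b) and (c) locate the number of later periods needed for conventional inference. In the static model it is $\log N/\{2\log(1/\rho)\}$. In the dynamic model, $N$ is replaced by $N/T$.

Once enough later periods are available, persistence need not inflate the variance. Suppose that the errors are i.i.d.\ with variance $\sigma^2$ and independent of $(Z_T,\mu)$. Then $\bar\gamma_s=\gamma_s$ up to constants, and
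\[
\Psi=\|m(V_t,\gamma_t)\|^2+\sigma^2\sum_s\|\alpha_s-\alpha_{s-1}-w_s\alpha_T\|^2.
\]
The terms $w_s\alpha_T$ in \eqref{alp} contribute $O(\rho^{T-t})$ in total. Without them, the summand is $\|g\|^2$ at $s=t$ and $\|\alpha_{s-1}\|^2-\|\alpha_s\|^2$ for $s>t$. The sum therefore tends to $2\|g\|^2$ as $T-t\to\infty$, for every $\rho<1$. The error term of the variance is then twice what the usual debiased estimator would have if $\mu$ were observed.

\section{Conclusion}
\label{sec6}
When the structural function changes over time and the treatment responds to past outcomes, worst-case information about a period's effect comes mainly from the periods that follow it. We have computed this limit exactly for every design in the static model, and for Gaussian designs without lagged outcomes among the regressors in the dynamic model. A regression-based estimator approaches the limit. In practice, estimates for the last waves of a panel should be reported with a bias bound unless the structural function is known to be stable or deeper lags are known to be relevant.

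Two questions remain open. We do not know the exact worst-case length in the dynamic model for other designs. We have also not treated contemporaneously endogenous covariates, for which each step of the recursion would itself be an instrumental variable problem.

\begin{appendices}
\section{Proofs}
\label{app}

\subsection{Proof of Theorem \ref{th1}}
\emph{Upper bounds.} Take two equivalent structures and mark the second with primes. Equation \eqref{ab} involves only observables and holds for both $u$ and $u'$. Hence $M_s=\Pi_s(\gamma_s-\gamma_s')$ is a state martingale, and $\theta-\theta'=\ip{g}{M_t}$.

For $c\in\mathbb R^T$, put $x=\sum_sc_s(M_T-M_s)$. Since $x$ is a function of $Z_T$, it is uncorrelated with $\varepsilon_T$. Therefore
\[
\Big\langle x,\sum_sc_s(u_T-u_s)\Big\rangle=-\Big\langle x,\sum_sc_s\varepsilon_s\Big\rangle,
\]
and likewise for the second structure. Both left-hand sides are moments of the common observed law, and the primed one exceeds the unprimed one by $\|x\|^2$. By the Cauchy--Schwarz inequality,
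\[
\|x\|\le\Big\|\sum_sc_s\varepsilon_s\Big\|+\Big\|\sum_sc_s\varepsilon'_s\Big\|.
\]
In the static model, $c=(1,0,\ldots,0)$ gives $\|M_T-M_1\|\le2\sigma$. In the dynamic model the errors are serially uncorrelated, so the right side is at most $2\sigma$ for every unit vector $c$. This gives $\lambda_{\max}(\Sigma(M))\le4\sigma^2$. Both upper bounds follow because $\cM$ is a linear space.

\emph{Lower bound in (a).} Fix $M\in\cM$ with $\|M_T-M_1\|<2\sigma$, and put $x_s=M_T-M_s$. Then $\E(x_s\mid Z_s)=0$ and $\|x_s\|\le\|x_1\|$. Let $p$ be the $N(0,\tau^2)$ density. Draw $Z_T$ from the design and set
\[
\mu=\tau\zeta-\xi M_T,\qquad\mu'=\mu+M_T,
\]
where $\zeta$ is standard normal, $\xi$ is Bernoulli$(1/2)$, and $\zeta$, $\xi$, $Z_T$ are independent. Given $Z_T$, the density of $\mu$ at $v$ is $\{p(v)+p(v+M_T)\}/2$. Define
\[
\pi=\frac{p(\mu)}{p(\mu)+p(\mu')},\qquad\varepsilon_s=\pi x_s,\qquad\varepsilon_s'=-(1-\pi)x_s.
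\]
The ratio $\pi$ has the form of Barker's (1965) acceptance probability. We have $M_s+\mu+\varepsilon_s=\mu'+\varepsilon'_s$, and we call this common value $Y_s$.

For any bounded measurable $h$,
\begin{align*}
\E[\varepsilon_sh(Z_s,\mu)]&=\tfrac12\E\Big[x_s\int h(Z_s,v)p(v)\,dv\Big]=0,\\
\E[\varepsilon_s'h(Z_s,\mu')]&=-\tfrac12\E\Big[x_s\int h(Z_s,v+M_T)p(v+M_T)\,dv\Big]=0.
\end{align*}
In the second line, a change of variable shows that the integral depends only on $Z_s$. We thus have two equivalent static structures, with $\gamma_s=M_s$ and $\gamma'_s=0$.

As $\tau\to\infty$, $\log\{p(\mu)/p(\mu')\}=(2\mu M_T+M_T^2)/(2\tau^2)\to0$ almost surely, so $\pi\to1/2$. By dominated convergence, $\|\varepsilon_s\|$ and $\|\varepsilon'_s\|$ tend to $\|x_s\|/2<\sigma$. Hence $\ell_S\ge\ip{g}{M_t}$, and taking the supremum over $M$ proves (a).

\emph{Lower bound in (b).} Let $L$ be the orthogonal projection on the centered linear functions of $Z_T$. Conditional expectations given $Z_s$ or $V_s$ are self-adjoint and preserve linearity, so they commute with $L$. Hence $M\in\cM$ implies $LM\in\cM$. Moreover $\Sigma(LM)\preceq\Sigma(M)$, and $\ip{g}{LM_t}=\ip{g}{M_t}$ for linear $g$. The supremum defining $\omega_D$ may therefore be restricted to linear $M$.

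Fix a linear $M\in\cM$ with $\lambda_{\max}(\Sigma)<\sigma^2$, where $\Sigma=\Sigma(M)$, and again put $x_s=M_T-M_s$. Let $(e_1,\ldots,e_T,\nu)$ be centered Gaussian and independent of $Z_T$, with
\begin{equation}
\label{cov}
\Var(e)=\sigma^2I-\Sigma,\qquad\Cov(e_s,\nu)=\Sigma_{ss}.
\end{equation}
Such a vector exists when $\Var(\nu)$ is large enough, because $\sigma^2I-\Sigma$ is positive definite. Set $Y_s=\nu+e_s$ and
\begin{equation}
\label{pair}
\gamma_s^\pm=\pm M_s,\qquad\mu^\pm=\nu\mp M_T,\qquad\varepsilon_s^\pm=e_s\pm x_s.
\end{equation}
Equation \eqref{model} holds for both signs, and $\Var(\varepsilon^\pm)=\sigma^2I$. The error $\varepsilon^\pm_s$ is uncorrelated with $Z_s$, and
\[
\ip{\varepsilon^\pm_s}{\mu^\pm}=\Sigma_{ss}-\ip{x_s}{M_T}=0.
\]
By joint normality, $\varepsilon_s^\pm$ is independent of $(Z_s,\mu^\pm,\varepsilon_1^\pm,\ldots,\varepsilon^\pm_{s-1})$, which gives \eqref{dynamic}. The two values of $\theta$ differ by $2\ip{g}{M_t}$. Taking the supremum over $M$ completes the proof. \qed

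\subsection{Proof of Corollary \ref{cor1}}
A state martingale satisfies $M_s=\Pi_sM_{s+1}$, so $\|M_s\|\le\rho^{T-s}\|M_T\|$. Consequently $\ip{g}{M_t}\le\|g\|\rho^{T-t}\|M_T\|$, and
\[
\Sigma(M)_{sr}=\|M_T\|^2-\|M_{\max(s,r)}\|^2\ge\big(1-\rho^{2(T-\max(s,r))}\big)\|M_T\|^2.
\]
The entry $s=r=1$ gives the bound on $\ell_S$. The largest eigenvalue of a nonnegative symmetric matrix is monotone in its entries, so $\lambda_{\max}(\Sigma(M))\ge\Lambda_T\|M_T\|^2$. This gives the bound on $\ell_D$. In the autoregressive design, $M_s=\rho^{T-s}D_s$ attains equality in each step, and Theorem \ref{th1} applies.

The trace gives $\Lambda_T\le T-1$. The Rayleigh quotient at $(1,\ldots,1,0)$ is
\[
T-1-\frac1{T-1}\sum_{j=1}^{T-1}(2j-1)\rho^{2(T-j)}\ge T-1-\frac{2\rho^2}{1-\rho^2}.
\]

In a Markov design, $\cM$ consists of the sequences $M_s=\Pi_sh$ with $h\in\cH_T$, and $\Pi_s=\Pi_s\cdots\Pi_{T-1}$ on $\cH_T$. Then $\ip{g}{M_t}=\ip{\Pi_Tg}{h}$ and $\|M_T-M_1\|^2=\ip{h}{(I-\Pi_T\Pi_1)h}$. The operator $\Pi_T\Pi_1$ on $\cH_T$ is self-adjoint with norm at most $\rho^{2(T-1)}<1$. Maximizing over $h$ gives (b). \qed

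\subsection{Proof of Proposition \ref{pr1}}
Write $\E_s=\E(\cdot\mid Z_s,\mu)$. Choose a bounded $M_T\in\cH_T$ with $\ip{g}{M_T}\ne0$, and put $M_s=\Pi_sM_T$. By the conditional independence assumption, $M_s=\E_sM_T$, so $\ip{g}{M_t}=\ip{g}{M_T}\ne0$. For $a>0$ define
\[
c_s=\frac{a\{1-\E_s[M_T(\varepsilon_s+a^2M_s)]\}}{\E|n_s|},\qquad\phi=aM_T+\sum_sc_s\,\mathrm{sign}(n_s).
\]
Since $\E_s(M_T\varepsilon_s)=\E_s(M_T\varepsilon^0_s)$ is bounded, $|\phi|\le1$ for small $a$. Draw $S\in\{-1,1\}$ with conditional mean $\phi$ given all other variables, and set
\[
\gamma_s'=\gamma_s-a^2M_s,\qquad\mu'=\mu+aS,\qquad\varepsilon'_s=\varepsilon_s+a^2M_s-aS.
\]
The outcomes are unchanged. By the independence and symmetry of the $n_s$,
\begin{align*}
\E_s\varepsilon_s'&=a^2M_s-a\,\E_s\phi=0,\\
\E_s(S\varepsilon'_s)&=a\,\E_s[M_T(\varepsilon_s+a^2M_s)]+c_s\E|n_s|-a=0.
\end{align*}
As $S$ is binary, these imply $\E(\varepsilon_s'\mid Z_s,\mu,S)=0$, and hence \eqref{static} for the primed structure. Finally, $\theta-\theta'=a^2\ip{g}{M_t}\ne0$. \qed

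\subsection{Proof of Theorem \ref{th2}}
Let $G_s$ and $H_s$ be the spaces of centered linear functions of $Z_s$ and $V_s$, and let $q_s$ be the orthogonal projection of $G_T$ on $G_s$. We use the Wiener chaos decomposition (Janson, 1997, Chapter 4). It identifies the mean-zero square-integrable functions of $Z_T$ isometrically with $\bigoplus_{n\ge1}G_T^{\odot n}$, where $\odot n$ denotes the symmetric tensor power. The $n$th summand consists of polynomials of degree $n$. Under this identification, $\cH_s=\bigoplus_{n\ge1}H_s^{\odot n}$, and $\E(\cdot\mid Z_s)$ acts on the $n$th summand as $q_s^{\otimes n}$.

(a) We must show that $\mathsf R(1)$ holds if and only if $M_t=0$ for all $M\in\cM$. The ``if'' direction is immediate. For the converse, suppose that some $M\in\cM$ has $M_t\ne0$. Then for some $n$ there are $f_s\in H_s^{\odot n}$ with $q_s^{\otimes n}f_{s+1}=f_s$ for all $s<T$ and $f_t\ne0$. We show that if $n\ge2$, the same is true with $n-1$. Induction then contradicts $\mathsf R(1)$.

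Let $r\le t$ be the smallest index such that applying $q_r$ to one factor of $f_t$ gives a nonzero tensor. By symmetry it does not matter which factor is used. Choose $v\in G_r$ such that contracting the last factor of $f_t$ with $v$ gives a nonzero tensor. Let $f_s'\in H_s^{\odot(n-1)}$ be the contraction of $f_s$ with $v$.

For $s\ge r$ we have $q_sv=v$, so $q_s^{\otimes(n-1)}f'_{s+1}=f'_s$. For $s<r$ we have $f_s=q_s^{\otimes n}f_t=0$, so $f_s'=0$. Also $f_{s+1}=q_{s+1}^{\otimes n}f_t$ and $q_sq_{s+1}=q_s$. Computing $q_s^{\otimes(n-1)}f'_{s+1}$ therefore applies $q_s$ to the first factor of $f_t$, which gives zero by the choice of $r$. Thus $f'$ has the required properties.

(b) The spaces $H_s$ are finite dimensional, so \eqref{stable} holds for linear functions with some finite $C$ exactly when $\mathsf R(t)$ holds. Suppose it holds with constant $C$. For any finite-dimensional Hilbert space $F$, summing over an orthonormal basis of $F$ extends it to elements of $H_s\otimes F$, with $q_s\otimes I$ in place of $q_s$.

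Take arbitrary $f_s\in H_s^{\odot n}$ for $s\ge t$. Let $Q=I\otimes q_t^{\otimes(n-1)}$ and $\tilde f_s=Qf_s\in H_s\otimes G_t^{\otimes(n-1)}$. Since $H_t\subset G_t$, we have $\tilde f_t=f_t$. Since $q_tq_s=q_t$ for $s\ge t$,
\[
\tilde f_s-(q_s\otimes I)\tilde f_{s+1}=Q\big(f_s-q_s^{\otimes n}f_{s+1}\big).
\]
As $Q$ is an orthogonal projection, it follows that
\[
\|f_t\|^2\le C^2\sum_{s=t}^{T-1}\|f_s-q_s^{\otimes n}f_{s+1}\|^2.
\]
Summing over $n$ proves \eqref{stable} for all $h_s\in\cH_s$, with the same $C$.

By \eqref{stable}, the map $(h_s-\E(h_{s+1}\mid Z_s))_{t\le s<T}\mapsto\ip{g}{h_t}$ is a well-defined linear functional of norm at most $C\|g\|$. The Riesz representation theorem gives $a_s(Z_s)$ with the stated norm bound and with $\ip{g}{h_t}=\sum_s\ip{a_s}{h_s-h_{s+1}}$. Take $h_s=\Pi_s\gamma_s$ and use \eqref{ab}.

(c) There are $v_s\in H_s$, $s\ge t$, with $q_sv_{s+1}=v_s$ and $\|v_t\|=1$. Nonsingularity implies $v_t\notin G_{t-1}$, so $\varsigma=\|q_{t-1}v_t\|<1$. Take $h_s=v_s^{\otimes n}$ for $s\ge t$ and $h_s=0$ for $s<t$. Only the term $s=t-1$ of the sum can be nonzero, and it equals $\varsigma^{2n}$. \qed

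\subsection{Proof of Theorem \ref{th3}}
(a) Given $\bar\gamma_T$, the first $T-1$ equations of \eqref{gam} determine $\bar\gamma_{T-1},\ldots,\bar\gamma_1$. The map from $\bar\gamma_T$ to $\bar\gamma_s$ has Lipschitz constant at most $\rho^{T-s}$. The last equation is thus a fixed-point equation on $\cH_T$ with Lipschitz constant at most $\kappa<1$, and it has a unique solution.

By taking adjoints in Assumption \ref{a1}, $\|\Pi_sh\|\le\rho\|h\|$ for $h\in\cH_{s-1}$. The same argument, run forward in time, then applies to \eqref{alp}. Moreover,
\[
\|\alpha_s\|\le\rho\|\alpha_{s-1}\|+w_s\|\alpha_T\|+1\{s=t\}\|g\|.
\]
Iterating gives $\|\alpha_T\|\le\kappa\|\alpha_T\|+\rho^{T-t}\|g\|$. Summing over $s$ gives the bound on $\sum_s\|\alpha_s\|$.

Summation by parts and \eqref{alp} give
\[
\sum_s\ip{\alpha_s}{\nabla_sh}=\sum_s\ip{\alpha_s-\alpha_{s-1}-w_s\alpha_T}{h_s}=\ip{g}{h_t},
\]
which is \eqref{riesz}. Apply it to $h_s=\bar\gamma_s-\Pi_s\gamma_s$. By \eqref{gam}, and because $\nabla_s$ removes $\mu$,
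\[
\bar\theta-\theta=\sum_s\ip{\alpha_s}{\nabla_s(Y-\gamma)}=\sum_s\ip{\alpha_s}{\nabla_s\varepsilon}.
\]
Since $\ip{\alpha_s}{\varepsilon_r}=0$ for $r\ge s$, only $-\ip{\alpha_T}{\sum_sw_s\varepsilon_s}$ remains.

(b) The error $\varepsilon_1$ is orthogonal to $\cH_1$, so $\bar\theta-\theta=-\ip{\alpha_T-\Pi_1\alpha_T}{\varepsilon_1}$, which gives the bound. In a Markov design, taking adjoints in $\Pi_s\cdots\Pi_{T-1}=\Pi_s$ shows that $\Pi_T\cdots\Pi_{s+1}=\Pi_T$ on $\cH_s$. Iterating \eqref{alp} then gives $\alpha_T=\Pi_T\Pi_1\alpha_T+\Pi_Tg$. Hence
\[
\|\alpha_T-\Pi_1\alpha_T\|^2=\ip{\alpha_T}{(I-\Pi_T\Pi_1)\alpha_T}=\ip{\Pi_Tg}{(I-\Pi_T\Pi_1)^{-1}\Pi_Tg}.
\]
By Corollary \ref{cor1}(b), the bound equals $\ell_S/2$. Any functional of the observed law takes the same value at equivalent structures, so its worst-case error is at least $\ell_S/2$.

(c) The errors are uncorrelated, so $\|\sum_sw_s\varepsilon_s\|\le\sigma/\sqrt{T-1}$. \qed

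\subsection{Proof of Proposition \ref{pr2}}
Projection on a closed convex set is nonexpansive. An update of $\hat\gamma_s$ with target $f$ therefore satisfies $\|\hat\gamma_s-\bar\gamma_s\|\le2r_N+\|f-\bar\gamma_s\|$. Let $e_s^{(j)}$ be the error after pass $j$, and let $\Gamma=\max_s\|\bar\gamma_s\|$. Then
\[
e_T^{(j)}\le2r_N+\sum_sw_se_s^{(j-1)},\qquad e_s^{(j)}\le2r_N+\rho e^{(j)}_{s+1}\quad(s<T).
\]
The second inequality gives
\[
e_s^{(j)}\le\frac{2r_N(1-\rho^{T-s})}{1-\rho}+\rho^{T-s}e_T^{(j)}.
\]
Hence $e_T^{(j+1)}\le2r_N+2r_N(1-\kappa)/(1-\rho)+\kappa e_T^{(j)}$, and $e_T^{(1)}\le2r_N+\Gamma$. Since $\kappa\le\rho$, induction yields $e_T^{(j)}\le4r_N/(1-\rho)+\kappa^{j-1}\Gamma$. The last display gives the same bound for every $s$.

Now let $e_s^{(j)}$ denote the error of $\hat\alpha_s$, with $e_0^{(j)}=0$, and put $r'=\sum_sr_{N,s}$. In the same way,
\[
e_s^{(j)}\le2r_{N,s}+\rho e^{(j)}_{s-1}+w_se_T^{(j-1)}.
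\]
Iterating in $s$ gives $e_T^{(j)}\le2r'+\kappa e_T^{(j-1)}$, so $e_T^{(j)}\le2r'/(1-\kappa)+\kappa^j\|\alpha_T\|$. Summing over $s$ gives $(1-\rho)\sum_se_s^{(J)}\le2r'+e_T^{(J-1)}$. These two inequalities imply the second claim. \qed

\subsection{Proof of Theorem \ref{th4}}
(a) Fix a fold $k$ of size $n=N/K$ and condition on its training data. Adding constants to $\hat\alpha_s$ or $\hat R_s$ does not change $\hat\phi$, so we may center both at their population means. Assumptions \ref{a2} and \ref{a3} imply that $A=\sum_s\|\hat\alpha_s\|\|\hat R_s\|=O_p(1)$. Define
\[
\hat\psi=m(V_t,\hat\gamma_t)-\bar\theta+\sum_s\hat\alpha_s\hat R_s.
\]
Then $\Pk\hat\phi-\bar\theta=\Pk\hat\psi-\sum_s(\Pk\hat\alpha_s)(\Pk\hat R_s)$. The last sum has conditional expected absolute value at most $A/n$.

By \eqref{gam}, $\ip{\hat\alpha_s}{R_s}=0$. Together with \eqref{riesz} and Assumption \ref{a3}(ii), this gives
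\[
\E\hat\psi=-\sum_s\ip{\hat\alpha_s-\alpha_s}{\nabla_s(\hat\gamma-\bar\gamma)}=o_p(N^{-1/2}),
\]
where we used $\|\nabla_sh\|_p\le2\max_r\|h_r\|_p$. By H\"older's inequality and Assumption \ref{a3}(i),
\[
\|\hat\psi-\psi\|\le\|m(V_t,\hat\gamma_t-\bar\gamma_t)\|+\sum_s\|\hat\alpha_s-\alpha_s\|_4\|\hat R_s\|_4+\sum_s\|\alpha_s\|_4\|\hat R_s-R_s\|_4=o_p(1).
\]
Since $\E\psi=0$, Chebyshev's inequality gives $\Pk(\hat\psi-\psi)=o_p(N^{-1/2})$. Averaging over folds,
\[
\hat\theta-\bar\theta=\frac1N\sum_{i=1}^N\psi_i+o_p(N^{-1/2}).
\]
Assumption \ref{a2} bounds $\E|\psi|^3$ and $1/\Psi$, so Lyapunov's central limit theorem applies.

For the variance estimator, the triangle inequality gives
\[
\{\Pk(\hat\phi-\bar\theta-\hat\psi)^2\}^{1/2}\le\sum_s\big\{(\Pk\hat\alpha_s^2)^{1/2}|\Pk\hat R_s|+2(\Pk\hat R_s^2)^{1/2}|\Pk\hat\alpha_s|\big\}.
\]
The right side has conditional expectation at most $3A/\sqrt n$. Also $\Pk(\hat\psi-\psi)^2\pto0$ and $\hat\theta-\bar\theta\pto0$. Thus $\hat\Psi^{1/2}-(N^{-1}\sum_i\psi_i^2)^{1/2}\pto0$. The bounded third moments give $N^{-1}\sum_i\psi_i^2-\Psi\pto0$. This proves the limit statements, and the coverage statement follows from $|\hat\theta-\theta|\le|\hat\theta-\bar\theta|+B$.

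(b) Theorem \ref{th3} gives $\sqrt N|\bar\theta-\theta|=O(d_N)$.

(c) Use the pair \eqref{pair} with $M_s=b\rho^{T-s}D_s$. In the dynamic model take $b=\sigma/(2\sqrt T)$. Then $\lambda_{\max}(\Sigma)\le\sigma^2/4$, so $\frac34\sigma^2I\preceq\Var(e)\preceq\sigma^2I$. In the static model take $b=\sigma/2$, and replace the first equation of \eqref{cov} by $\Var(e)=\frac34\sigma^2I$. Each $\varepsilon_s^\pm$ is still independent of $(Z_s,\mu^\pm)$ and has variance at most $\sigma^2$. In both cases the values of $\theta$ differ by $2b\rho^{T-t}=\sigma d_N/\sqrt N$.

It remains to check Assumption \ref{a2}. The outcomes are independent of $Z_T$, so $\bar\gamma=0$, and $R_s=\nabla_se$ is Gaussian with variance at most $4\sigma^2$. The $\alpha_s$ are linear and hence Gaussian, so Theorem \ref{th3}(a) bounds $\sum_s\|\alpha_s\|_6$. Finally, $\psi=\sum_sa_se_s$ with $a_s=\alpha_s-\alpha_{s-1}-w_s\alpha_T$. Since $\Pi_ta_t=g$ and $\|g\|=1$, we have $\Psi\ge\frac34\sigma^2\sum_s\|a_s\|^2\ge\frac34\sigma^2$.

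Every estimator has the same distribution under the two structures. Under at least one of them, its error is at least $\sigma d_N/(2\sqrt N)$ with probability at least $1/2$. \qed
\end{appendices}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahn, S. C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. \emph{Journal of Econometrics} 68, 5--27.
\item Anderson, T. W. and C. Hsiao (1982). Formulation and estimation of dynamic models using panel data. \emph{Journal of Econometrics} 18, 47--82.
\item Arellano, M. and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \emph{Review of Economic Studies} 58, 277--297.
\item Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\item Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Australian Journal of Physics} 18, 119--133.
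\item Bonhomme, S. (2026). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.
\item Bonhomme, S., K. Dano and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
\item Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Chernozhukov, V., W. K. Newey, V. Quintas-Martinez and V. Syrgkanis (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.
\item Chernozhukov, V., W. K. Newey, R. Singh and V. Syrgkanis (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.
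\item Das, M., W. K. Newey and F. Vella (2003). Nonparametric estimation of sample selection models. \emph{Review of Economic Studies} 70, 33--58.
\item de Chaisemartin, C. and X. D'Haultf{\oe}uille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review} 110, 2964--2996.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.
\item Holtz-Eakin, D., W. Newey and H. S. Rosen (1988). Estimating vector autoregressions with panel data. \emph{Econometrica} 56, 1371--1395.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.
\item Marx, P., E. Tamer and X. Tang (2026). Heterogeneous treatment effects via dynamic panel data methods. arXiv:2410.19060.
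\item Newey, W. K. and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.
\item Su, L. and X. Lu (2013). Nonparametric dynamic panel data models: Kernel estimation and specification testing. \emph{Journal of Econometrics} 176, 112--133.
\item Tsitsiklis, J. N. and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control} 42, 674--690.
\item van der Laan, L. and N. Kallus (2025). Fitted $Q$-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
\item Wu, P., K. Sun and Z. Xiao (2026). Double/debiased machine learning for continuous treatment effects in panel data with endogeneity. arXiv:2605.17910.
\end{list}

\end{document}
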